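\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\SSD}{\operatorname{SSD}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Advance}{\textsc{Advance}}
\newcommand{\Bisect}{\textsc{Bisect}}
\newcommand{\Cross}{\textsc{Cross}}
\newcommand{\Leap}{\textsc{Leap}}

\title{Subsequence Containment with Constant Communication per Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice holds a string $x$ of length $n$, Bob holds a string $y$ of length $k$, and they want to know whether $y$ is a subsequence of $x$. We give a public-coin protocol that uses $O(n-k+1)$ bits over any finite alphabet. Thus deletions can be verified at a constant cost each, although naming one position takes $\log n$ bits and verifying $d$ substitutions takes $\Omega(d\log d)$ bits. It follows that the randomized communication complexity of binary subsequence containment is $\Theta(1+\min\{k,n-k\})$ for all $1\le k\le n$. We also show that no protocol with a bounded number of rounds attains this bound.
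\end{abstract}

\section{Introduction}

A string $y$ of length $k$ is a \emph{subsequence} of a string $x$ of length $n$ if it results from deleting $d=n-k$ letters of $x$. How many bits must be exchanged to decide this, when Alice holds $x$, Bob holds $y$, and they share random coins?

DiCicco and Reichman \cite{DR} studied this question. They showed that for binary strings, sending all of $y$ is optimal up to a constant factor when $k$ is a sufficiently small fraction of $n$. They state the bound $\Theta(k)$ for all $k\le n$. However, their reduction does not reach $k=n-o(n)$, and the bound fails there: at $k=n$ the problem is Equality, which costs $O(1)$ bits. This remaining range is the one that arises when a long file has lost a few letters. The best published upper bound for it that we know of is $O(d\log(n/d))$. It comes from comparing a hash of $y$ with the at most $\binom nd$ subsequences of $x$ of length $k$.

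There are two reasons to expect more than a constant cost per deletion. A deletion shifts everything after it, so it seems that the players must find it before they can continue. And even with no shifts, deciding whether two long strings have Hamming distance at most $d$ takes $\Omega(d\log d)$ bits \cite{Sag}.

We show that $O(d+1)$ bits suffice, whatever the length and the alphabet. This determines the randomized complexity of binary subsequence containment for every $n$ and $k$. The main new tool comes from learning. If the players share an online predictor for the next letter, they can run the greedy matching algorithm at a constant cost per deletion and per prediction mistake. Where no predictor does well, the matching is so rigid that they can guess it and check the guess recursively. The constants in our bounds are large, and we have not tried to reduce them.

\subsection{Definitions}

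\begin{definition}[Strings]
Strings are over a finite alphabet, and $y\preceq x$ means that $y$ is a subsequence of $x$. The \emph{factor} $v(i,j]=v_{i+1}\cdots v_j$ \emph{starts} at $i$ and \emph{ends} at $j$. A string $v$ has \emph{period} $p$ if $v_i=v_{i-p}$ for all $p<i\le|v|$. Logarithms are to base $2$.

An \emph{alignment} of $u$ and $v$ is an order-preserving partial matching between equal letters. Its \emph{cost} is the total number of unmatched letters, and $\dist(u,v)$ is the least cost. A factor of one string is \emph{intact} if its letters are matched to consecutive letters of the other, which form its \emph{partner}.
\end{definition}

The starting positions of partners differ by at most the cost. In each string, one unmatched letter spoils at most $m$ consecutive factors of length $m$.

\begin{definition}[Subsequence detection]
As in \cite{DR}, $\SSD^n_k(x,y)=1$ if and only if $y\preceq x$, where Alice holds $x$ of length $n$ and Bob holds $y$ of length $k$. We write $R$ for public-coin randomized communication complexity with error $1/3$.
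\end{definition}

\begin{definition}[Greedy walk]
Let $|y|=k$ and $|x|=k+d$. Extend $x$ by repeating a list of all letters forever. The \emph{point} $(j,\sigma)$, with \emph{position} $j$ and \emph{shift} $\sigma$, records that $j$ letters of $y$ and $j+\sigma$ letters of $x$ have been consumed. While $j<k$, the \emph{greedy walk} moves to $(j+1,\sigma)$ if $x_{j+\sigma+1}=y_{j+1}$. Otherwise it makes a \emph{deletion} and moves to $(j,\sigma+1)$. A point is \emph{feasible} if $\sigma\le d$ and $y(j,k]\preceq x(j+\sigma,k+d]$.
\end{definition}

Greedy steps preserve both feasibility and infeasibility. Lowering the shift preserves feasibility.

\begin{definition}[Query protocol]
A \emph{query protocol} uses public coins to choose a decision tree, possibly infinite. Each node asks whether $F_A(x)=F_B(y)$, for arbitrary functions $F_A,F_B$. The \emph{cost} is the number of queries asked. Information is \emph{public} if the coins and the answers determine it. It is \emph{shared} if each player can compute it from the public information and his or her own input.
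\end{definition}

One query lets a player announce a bit. Positions and lengths will usually be shared but not public. When the next instruction depends on a condition that is not public, a player announces whether it holds. This adds a constant to the cost of each instruction.

\begin{theorem}[{\cite[Theorem 3.1]{HR}}]\label{th:HR}
A deterministic query protocol of depth $q$ can be simulated with error $\delta$ by a public-coin protocol that exchanges $O(q+\log(1/\delta))$ bits.
\end{theorem}

\subsection{Summary of results}

Our main result is the following upper bound.

\begin{theorem}\label{th:main}
Over every finite alphabet, $R(\SSD^n_{n-d})=O(d+1)$, with an absolute constant.
\end{theorem}

\begin{proof}[Proof Idea]
The players cut their strings into corresponding blocks of complexity $d^{O(1)}$. Either the blocks can be divided into two groups with at most $2d/3$ deletions each, and we recurse, or one block contains most of the deletions.

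Inside that block they follow the greedy walk. They try to \emph{jump} over stretches with few deletions, and verify each jump recursively. Verification errs with constant probability. There are many jumps, and reducing the error by repetition would cost a factor $\log d$.

We avoid this as follows. A wrong jump matters only if it leads from an infeasible point to a feasible one. In that case the rest of $y$ embeds into $x$ in two ways that never agree, which makes it predictable. So after any refused jump the players walk exactly, for as long as $y$ remains predictable. At most one jump that matters is then ever attempted, and the errors do not add up.
\end{proof}

A reduction from set disjointness shows that Theorem~\ref{th:main} is optimal for $d\le n/2$, and that it needs interaction. Here $\log^{(\rho)}$ is the $\rho$-fold iterated logarithm.

\begin{theorem}\label{th:tight}
For binary strings:
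\begin{enumerate}
\item $R(\SSD^n_k)=\Theta(1+\min\{k,n-k\})$ for all $1\le k\le n$.
\item For fixed $\rho$, and $n$ sufficiently large in terms of $d$, every randomized $\rho$-round protocol for $\SSD^n_{n-d}$ exchanges $\Omega(d\log^{(\rho)}d)$ bits.
\end{enumerate}
\end{theorem}

\subsection{Related work}

\subsubsection{Subsequences and edits}
Bringmann and Chaudhury \cite{BC} study one-way protocols for subsequence detection in terms of $k$. Golovnev, G\"o\"os, Reichman and Shinkar \cite{GGRS} treat contiguous matching. Document exchange \cite{Orl} and edit distance sketches \cite{BK,KS} also solve our problem, but they recover the edits, which can take $\Omega(d\log(n/d))$ bits to describe.

\subsubsection{Communication independent of length}
H\aa stad and Wigderson \cite{HW} decide disjointness of $d$-element sets with $O(d)$ bits, and Brody et al.\ \cite{BCKWY} compute the intersection at the same cost. By the reduction in Section~\ref{sec:lower}, Theorem~\ref{th:main} extends the first of these results. Fang, G\"o\"os, Harms and Hatami \cite{FGHH} show how to run a protocol on the few unequal entries of two lists without finding them. Lemma~\ref{lem:isolate} is a version of their idea.

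\subsubsection{Borrowed techniques}
The measure $\kappa$ below is a variant of the self-edit distance of Cassis, Kociumaka and Wellnitz \cite{CKW}, who also use the fact that two disjoint alignments make it small. Lemma~\ref{lem:gap} uses the random walk of Chakraborty, Goldenberg and Kouck\'y \cite{CGK}. Cutting two strings into corresponding blocks without communication is the approach of Bhattacharya and Kouck\'y \cite{BK}. Our cutting rule applies min-wise hashing \cite{Bro} to aperiodic windows, as synchronizing sets \cite{KK} do. Our predictor is a form of expert tracking \cite{HeW}.

\section{Tools}

\subsection{Basic subroutines}

\begin{lemma}\label{lem:sets}
Let $m\ge2$ be public. The following can be done without error, at the stated expected cost.
\begin{enumerate}
\item[(a)] Look up one player's item in the other's set of at most $m$ items: $O(\log m)$. If it is found, it becomes shared.
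\item[(b)] Compute the intersection of two sets of size at most $m$: $O(m)$.
\item[(c)] Decide whether two integers differ by at most $m$, and if so make the difference public: $O(\log m)$.
\item[(d)] Compute $A\cap B$, for sets $A,B$ of at most $m$ integers: $O((1+\min\{|B|,|A\triangle B|\})\log m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), announce a random hash of the item with $m$ values, and compare it with each item of the same hash. For (b), hash both sets into $m$ buckets, announce the bucket sizes in unary, and compare all pairs within each bucket. For (c), announce the residues modulo $2m+1$ and check the only possible difference.

For (d), the holder of $B$ looks up its least unprocessed element in $A$. If it is absent, it is discarded. Otherwise the players find by binary search how far the two sorted lists agree from there. Each such agreement, except perhaps the last, is ended by a different element of $A\triangle B$. So there are at most $\min\{|B|,2|A\triangle B|+1\}$ iterations.
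\end{proof}

\begin{lemma}[Gap test]\label{lem:gap}
Let $t$ be sufficiently large, $\delta\le 1/2$, and $|u|=|v|$. There is a test of cost $O(\log(1/\delta))$ that, with error at most $\delta$, says ``close'' if $\dist(u,v)\le t$ and ``far'' if $\dist(u,v)>t^5$.
\end{lemma}

\begin{proof}
Append infinitely many end markers to both strings. At time $i$, each player outputs the letter $a$ under a pointer and advances it by $h_i(a)$, where the $h_i(a)$ are independent public bits. Let $H$ count the times at which the outputs differ. Letters passed at the other times are matched in pairs, so $H\ge\dist(u,v)/2$.

Suppose $\dist(u,v)\le t$. An optimal alignment is a lattice path within distance $t$ of the main diagonal. It consists of at most $t+1$ diagonal segments, of which the last is infinite. The two pointers trace another lattice path. Their difference changes only when the outputs differ, and then makes a step of a lazy symmetric random walk. Whenever the difference travels from $-t-1$ to $t+1$ or back, the paths meet. The pointers then follow that segment to its end, and never return to it after leaving. So at most $t$ such trips are completed. Each trip, and the approach to the first, takes $O(t^2)$ steps of the random walk in expectation. Hence $\E H=O(t^3)$.

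Sample each time with probability $t^{-4}$, and ask whether the outputs agree at all sampled times. This errs with probability $O(1/t)$ in both cases. Repeat and take the majority.
\end{proof}

\subsection{Self-similarity}

A \emph{self-matching} of $v$ is a strictly increasing partial map $f$ on $\{1,\dots,|v|\}$ with $f(i)<i$ and $v_{f(i)}=v_i$. Let $\kappa(v)$ be the least number of indices outside the domain of a self-matching. Equally many lie outside its image. A \emph{$w$-break} of $v$ is an occurrence of a factor of length $2w+1$ that has no period $p\le w$.

\begin{lemma}\label{lem:kappa}
\begin{enumerate}
\item[(a)] $\kappa$ is invariant under reversal, does not grow on passing to a factor, and satisfies $\kappa(uv)\le\kappa(u)+\kappa(v)$. Inserting a letter raises it by at most one.
\item[(b)] Let $\alpha,\beta$ be alignments of $v$ with a string of length at most $|v|+r$. If $\alpha(i)$ and $\beta(i)$ are defined and different for all but $q$ indices $i$ of $v$, then $\kappa(v)\le r+2q$.
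\item[(c)] Let $u$ have length at least $2w$ and period $p\le w$. If $a$ is a letter and $ua$ does not have period $p$, then $ua$ ends in a $w$-break.
\item[(d)] If $\kappa(v)\le w$, then $v$ has at most $6w^2$ $w$-breaks. If $v$ has $m$ $w$-breaks, then $\kappa(v)\le 2w(m+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inverse of a self-matching is a self-matching of the reversed string. Self-matchings restrict to prefixes, can be concatenated, and survive an insertion.

(b) Restrict $\alpha,\beta$ to the indices where they are defined and differ. Replace them by their pointwise minimum and maximum, so that $\alpha<\beta$. Their images share at least $|v|-r-2q$ elements. So $\beta^{-1}\circ\alpha$ is a self-matching with a domain at least that large.

(c) Otherwise the last $2w+1$ letters of $ua$ have a period $q\le w$. The Fine--Wilf theorem \cite{FW} says that a string of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$. Apply it to the last $2w$ letters of $u$. Then $a$, which equals the letter $q$ places earlier, also equals the letter $p$ places earlier. This is a contradiction.

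(d) Take an optimal $f$. It maps at least $i-\kappa(v)$ indices into $\{1,\dots,f(i)\}$, so $i-f(i)\le\kappa(v)\le w$. At most $w$ indices lie outside the domain, and at most $w$ have $f(i)>f(i-1)+1$. A factor avoiding these has constant $i-f(i)$, which is a period. This leaves at most $2w(2w+1)$ breaks.

For the second claim, cut $v$ after the first letter of each break. No piece contains a break. By (c), each piece has length at most $2w$ or a period at most $w$, and so has $\kappa\le2w$.
\end{proof}

\subsection{Anchors}

For $w\ge5$, the following rule selects an \emph{anchor} of $v$ at \emph{scale} $w$. List the $w$-breaks of $v$ from left to right, followed by dummies $\bot_1,\bot_2,\dots$. Entries $w^3+1,\dots,2w^3$ are the \emph{candidates}. A break starting at $i$ is labelled by its content and by $\lfloor(i+\theta)/w\rfloor$, where $\theta\in\{0,\dots,w-1\}$ is public and uniform. A dummy is its own label. Public coins give all labels independent priorities, uniform in $[0,1]$. The anchor is the candidate of least priority.

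The labels within one string are distinct, because equal factors starting $q<w$ apart have period $q$. So the anchor is a uniform candidate. By Lemma~\ref{lem:kappa}(d), the part of $v$ before the anchor has $\kappa\le4w^4$. If the anchor is a dummy, this holds for all of $v$.

\begin{lemma}\label{lem:anchor}
Fix an alignment of $u$ and $v$ of cost at most $e$.
\begin{enumerate}
\item[(a)] With probability $1-O(e/w)$, the two anchors are partners or are both dummies.
\item[(b)] Suppose $\kappa(v)>w^5$. Then the anchor of $v$ is not a dummy, and some factor starting there has $\kappa=w$. The shortest such factor is intact with probability $1-O(e/w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Regard equal dummies as partners. Each string has at most $D=e(2w+1)$ breaks that are not intact, and the list numbers of partners differ by at most $D$. So all but $3D$ candidates of each string have a partner that is a candidate. Partners get different labels with probability at most $e/w$. The claim holds if the least priority among the candidates of both strings belongs to a pair of partner candidates with equal labels. This fails with probability at most $2(3D/w^3+e/w)$.

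(b) The rest of $v$, from any candidate on, has $\kappa>w^5-4w^4\ge w$. So the factor exists, by Lemma~\ref{lem:kappa}(a). Fix an unmatched letter. All candidates whose factors it spoils start inside the factor of the first of them. By Lemma~\ref{lem:kappa}(d) there are at most $6w^2+2w$ of these, out of $w^3$.
\end{proof}

\section{Following the greedy walk exactly}

A \emph{predictor} is a map $P$ from strings to letters. It makes a \emph{mistake} at index $i$ of $z$ if $P(z(0,i-1])\ne z_i$.

\begin{lemma}\label{lem:predict}
There is a predictor that makes $O(\kappa(v))$ mistakes within every factor $v$ of every string $z$.
\end{lemma}

\begin{proof}
Let $\nu(p)=2^{-|p|}/3$ for $p\in\mathbb Z$. The predictor keeps weights $\mu$ on $\mathbb Z$ of total at most one, initially $\nu$. At index $i$, each $p$ with $1\le p<i$ votes for $z_{i-p}$, and a heaviest letter is predicted. The weights change only after a mistake, to
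\[
\mu'(p)=\tfrac32\,\mu(p)\cdot[p\text{ voted correctly}]+\tfrac18\sum_q\mu(q)\nu(p-q)+\tfrac18\,\nu(p).
\]
The correct voters had weight at most $1/2$, so the total stays at most one.

Let $v$ be nonempty, so that $K=\kappa(v)\ge1$, and let $f$ be an optimal self-matching. Put $p_i=i-f(i)$ on its domain and $p_i=p_{i-1}$ elsewhere, starting from $0$. Then $0\le p_i\le K$, and the sequence has total variation at most $3K$. Let $i_1<\dots<i_m$ be the mistakes in $v$, where we may assume $m\ge2$. Let $a_r$ be the weight of $p_{i_r}$ just before index $i_r$. The last two terms of the update give
\[
a_2\ge2^{-K}/24,\qquad a_{r+1}\ge a_r\,2^{-|p_{i_{r+1}}-p_{i_r}|}/24 .
\]
For all but $4K$ values of $r$, the index $i_r$ is in the domain of $f$ and $p_{i_{r+1}}=p_{i_r}$. For these, $a_{r+1}\ge\frac32a_r$. Hence $1\ge a_m\ge(3/2)^m2^{-O(K)}$.
\end{proof}

Suppose the players share their current point, a goal position $b$, and an infinite word $u$. To \emph{glide} along $u$ is to do the following for $\ell=1,2,\dots$, stopping as soon as position $b$ is reached.
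\begin{itemize}
\item If Bob's next letter is $u_\ell$, make greedy steps until it is matched.
\item If Alice's next letter is $u_\ell$ and Bob's is not, make one greedy step, which is a deletion.
\item If neither is $u_\ell$, stop. This is a \emph{collision}.
\end{itemize}
The word read is the part of $u$ before the stop. It equals the consumed part of $y$, with one letter inserted for each step of the second kind.

\begin{lemma}\label{lem:glide}
A glide that makes $s$ deletions has expected cost $O(1+s)$. Afterwards the new point and the word read are shared.
\end{lemma}

\begin{proof}
Until the glide stops, Alice's pointer moves just past the next occurrence of $u_\ell$, and Bob's pointer advances exactly when his next letter is $u_\ell$. Each player can simulate this alone. Let $A$ and $B$ be the sets of indices $\ell$ at which, in these simulations, Alice's and Bob's next letter differs from $u_\ell$. Bob ends his simulation at position $b$. The index $\ell_b$ at which he would stop is determined by $|B|$ and shared information.

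The glide stops at the least element of $(A\cap B)\cup\{\ell_b\}$. Every earlier element of $A\cup B$ causes a deletion. For $m=2,4,8,\dots$ the players do the following. If $|B|<m$, Bob announces $|B|$ and both add $\ell_b$ to their sets. They then intersect their $m$ smallest elements by Lemma~\ref{lem:sets}(b). The intersection is nonempty once $m>s$, and whenever it is nonempty its minimum is the stopping index. Finally they announce the number of deletions of each kind.
\end{proof}

To \emph{walk slowly} to $b$, the players keep a shared string $z$, initially empty, and repeat the following \emph{stage}. They glide along the continuation of $z$ that the predictor would generate, and append the word read to $z$. At a collision they compare their next letters and make one greedy step. If it is a match, they append the letter to $z$, where it is a mistake of the predictor.

To \emph{walk fast}, they precede each stage by a \emph{skip}. Each player lists the mistakes that the predictor would make on his or her next $b-j$ letters, if these were appended to $z$. By doubling and binary search, they find the largest $r$ such that both have an $r$-th mistake and their letters agree up to and including it. They match these letters and append them to $z$. This costs $O(\log(2+r))$.

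\begin{lemma}\label{lem:exact}
Suppose the players start at $(j,\sigma)$, and put $X=x(j+\sigma,b+\sigma]$ and $Y=y(j,b]$. Let $s$ be the number of deletions they make.
\begin{enumerate}
\item[(a)] Walking to $b$, slowly or fast, has expected cost $O(1+s+\kappa(Y))$.
\item[(b)] If $\kappa(Y)\le G$ and $\dist(X,Y)\le e$, where $e\ge\log G\ge1$, then walking fast to any shared position in $(j,b]$ has expected cost $O(s+e^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The string $z$ is $Y$ with at most $s$ insertions, so it contains $O(\kappa(Y)+s)$ mistakes. Each stage but the last ends with a mistake or a deletion.

(b) Each stage but the last contains a deletion, since otherwise the preceding skip was not maximal. So the stages cost $O(1+s)$, and different skips occur at different shifts. The skips at shifts up to $\sigma+e$ cost $O((e+1)\log G)$ in total.

Let $v$ be the part of $Y$ matched at larger shifts. An optimal alignment of $X$ and $Y$ only uses shifts in $[\sigma-e,\sigma+e]$, so on $v$ it never agrees with the greedy walk. Lemma~\ref{lem:kappa}(b) gives $\kappa(v)\le s+3e$. The corresponding factor of $z$ therefore contains $O(s+e)$ mistakes, and the remaining skips cost $O(s+e)$.
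\end{proof}

\section{Lists of pairs}

The recursion works with \emph{lists} of pairs $(x_i,y_i)$ over a shared finite index set. Alice holds the $x_i$ and Bob the $y_i$. A list is \emph{positive} if $y_i\preceq x_i$ for all $i$, and \emph{negative} otherwise. Its \emph{excess} is $d=\sum_i(|x_i|-|y_i|)$, which will be public and nonnegative. A positive list has at most $d$ unequal pairs.

An \emph{$\varepsilon$-verifier} is a query protocol that accepts positive lists with probability one and negative lists with probability at most $\varepsilon$. It need not halt on negative lists. Its cost is its worst expected cost on positive lists.

To \emph{refine} a list at scale $w$, cut each string just before its anchor. Repeat on the remainder with fresh public coins, until the anchor is a dummy. Every resulting block has $\kappa\le w^5$. One query checks that $x_i$ and $y_i$ have equally many blocks for every $i$. If so, the pairs of corresponding blocks form the new list. If not, refinement fails. A negative list never refines to a positive one.

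\begin{lemma}\label{lem:refine}
A positive list of excess $d$ refines to a positive list with probability $1-O(d^2/w)$.
\end{lemma}

\begin{proof}
Fix an embedding of each $y_i$ in $x_i$. It suffices that every cutting step gives partner anchors or two dummies. This is certain if no deleted letter remains in the pair. It is also certain if at least $2w^3$ breaks lie wholly before the next deleted letter. A successful cut passes at least $w^3$ breaks, so two successful steps of the remaining kind pass that letter or finish the pair. Hence at most $2d$ uncertain steps occur up to the first failure. By Lemma~\ref{lem:anchor}(a), each fails with probability $O(d/w)$.
\end{proof}

The \emph{singleton test} with $r$ repetitions splits the indices randomly into two parts, $r$ times. It fails if both parts ever contain an unequal pair. It costs $2r$ and always passes a list with one unequal pair. A list with more passes with probability at most $2^{-r}$.

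\begin{lemma}\label{lem:isolate}
Suppose a list of excess $d\ge1$ has exactly one unequal pair $(x_i,y_i)$. After one additional query, any query protocol can be run on this pair, query for query, without knowing $i$.
\end{lemma}

\begin{proof}
Let $\pi(v)=\lfloor|v|/d\rfloor\bmod2$, so that $\pi(x_i)\ne\pi(y_i)$. Asking whether $\sum_j\pi(x_j)=1+\sum_j\pi(y_j)$ makes $\pi(x_i)$ public. Given a query $(F_A,F_B)$, let $H(v)=F_A(v)$ if $\pi(v)=\pi(x_i)$, and $H(v)=F_B(v)$ otherwise. The tuples $(H(x_j))_j$ and $(H(y_j))_j$ are equal exactly when $F_A(x_i)=F_B(y_i)$.
\end{proof}

The next verifier will serve as a base case and as a fallback.

\begin{lemma}\label{lem:fallback}
For $d\ge1$ and $\varepsilon\le1/2$, lists of excess $d$ have an $\varepsilon$-verifier of cost $O(d^{16}\log(1/\varepsilon))$.
\end{lemma}

\begin{proof}
Let $w$ be a large constant times $d^2$. Make attempts $r=1,2,\dots$ until one accepts. In attempt $r$, refine the original list at scale $w$, and distribute the pairs randomly among $w$ buckets. For each bucket containing an unequal pair:
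\begin{itemize}
\item check that its excess lies in $[1,d]$;
\item run the singleton test with $r+\lceil\log(1/\varepsilon)\rceil$ repetitions;
\item check containment by walking slowly, through Lemma~\ref{lem:isolate}, giving up after $w^7$ queries.
\end{itemize}
Accept if everything succeeds.

On a positive list, an attempt accepts with probability $1-O(d^2/w)\ge1/2$. This follows from Lemma~\ref{lem:refine}, a union bound on two unequal pairs sharing a bucket, and Lemma~\ref{lem:exact}(a) with Markov's inequality. The cost bound follows. On a negative list, consider the bucket of a fixed negative pair. The attempt can accept only if this bucket has several unequal pairs and passes the singleton test. That has probability at most $\varepsilon2^{-r}$.
\end{proof}

\section{Walking with jumps}

Let $G_0$ be a sufficiently large absolute constant. For an integer $G\ge G_0$ put
\[
\lambda=\lceil\log G\rceil,\qquad t=\lambda^7,\qquad e=t^5,\qquad w=e^4,\qquad G'=w^5 .
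\]
The choice of $G_0$ ensures in particular that $\lceil\log G'\rceil\le\lambda/4$ and $4\log(4+e)\le\lambda$. Define
\[
\gamma(d)=1-\frac1{\log(4+d)}\in[\tfrac12,1).
\]
This section proves the following.

\begin{prop}\label{prop:walk}
There is an absolute constant $c$ with the following property. Let $G\ge G_0$, $C\ge c$ and $\varepsilon\le1/2$. Suppose $\Pi$ is an $\varepsilon$-verifier for pairs of excess $\tau\le e$, of cost $1$ for $\tau=0$ and at most $C\gamma(\tau)\tau$ otherwise. Then pairs $(x,y)$ of any excess $d$ with $\kappa(y)\le G$ have an $\varepsilon$-verifier of cost at most
\[
C\Bigl(1-\frac1{2\log(4+e)}\Bigr)d+c\log G .
\]
\end{prop}

\subsection{The protocol}

The players start at $(0,0)$, call $\Advance_G(k)$ with $k=|y|$, and accept if the final shift is at most $d$.

There are four procedures. Each acts on the current point $(j,\sigma)$ and has a shared goal $b$. It returns at once if $j\ge b$, and it always returns at a position at least $b$. We write $X=x(j+\sigma,b+\sigma]$ and $Y=y(j,b]$ for the strings ahead when it is entered. Parameters are those of the innermost enclosing call of \Advance.

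\paragraph{$\Advance_G(b)$: finding shared positions.} This is called only when $\kappa(Y)\le G$. If $G<G_0$, walk slowly to $b$.

Otherwise number the positions of both $X$ and $Y$ from zero. Divide them into \emph{cells} of $G^{12}$ consecutive positions, with a uniformly random offset. Mark each cell independently with probability $\lambda^{-2}$. Bob forms the set $B$ of marked cells in which a $G$-break of $Y$ starts. Alice forms $A$ from $X$ in the same way, keeping only the first $G^5$ cells. They compute $A\cap B$ by Lemma~\ref{lem:sets}(d). The \emph{checkpoints} are $b$ and those left ends of cells of $A\cap B$ that lie inside $Y$. Call \Bisect\ on the increasing sequence of checkpoints.

\paragraph{\Bisect: finding stretches with few edits.} The goal $b$ is the last entry of the given sequence. Run the gap test on $X,Y$ with threshold $t$ and error $1/G$.
\begin{itemize}
\item If it says ``close'', call $\Leap(b)$.
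\item If it says ``far'' and there are several entries, call \Bisect\ on the first half and then on the second half.
\item If it says ``far'' and there is one entry, call $\Cross(b)$. But if this call of \Advance\ is already inside a \Cross, then $b=j+1$; in that case walk slowly to $b$.
\end{itemize}

\paragraph{$\Cross(b)$: crossing long periodic stretches.} Repeat the following until $j\ge b$, at most $\lambda^4$ times.
\begin{enumerate}
\item[(i)] Check whether some player has $G^6$ next letters with a period at most $G$. If so, look up the first $2G$ of them among the factors of the other player's next $G^6$ letters. If they are found, glide towards $b$ along their periodic extension, which is unique by Lemma~\ref{lem:kappa}(c).
\item[(ii)] With $j$ the current position, call \Bisect\ on $j+1,j+2,\dots,\min\{j+G^{12},b\}$.
\end{enumerate}
If $j<b$ at the end, walk slowly to $b$. We call this a \emph{last resort}.

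\paragraph{$\Leap(b)$: jumping.} If $\kappa(Y)\le G'$, go to step 4.
\begin{enumerate}
\item Compute the anchors at scale $w$ of the reversals of $Y$ and $X$. Their starting positions correspond to a position $j^*$ of $y$ and a position $j^*+\sigma+\tau$ of $x$. Check that neither anchor is a dummy and that $|\tau|\le e$. Check that the shortest factors of $Y$ and $X$ that end at these positions and have $\kappa=w$ exist and are equal. If a check fails or $\tau<0$, walk fast to $b$ and return.
\item Attempt a \emph{jump} to the \emph{target} $(j^*,\sigma+\tau)$. That is, run $\Pi$ on the pair $x(j+\sigma,j^*+\sigma+\tau]$, $y(j,j^*]$ for at most $e^3$ queries. If it accepts, move to the target and go to step 4.
\item The jump is refused. Walk fast to $j^*$. Then walk slowly towards $k$, one stage at a time, as long as the current point $(j',\sigma')$ satisfies $j'<k$ and
\begin{equation}\label{eq:watch}
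\kappa(y(j^*,j'])\le\sigma'-\sigma .
\end{equation}
Here $\sigma$ is the shift at the start of the jump. This walk may pass $b$.
\item Call $\Advance_{G'}(b)$. This is allowed because $\kappa(Y)\le G'$ or $\kappa(y(j^*,b])\le4w^4\le G'$.
\end{enumerate}

\subsection{Correctness}

\begin{lemma}\label{lem:jump}
Suppose the checks in step 1 of \Leap\ succeed. Let $s$ be the number of deletions that the greedy walk makes from $(j,\sigma)$ to position $j^*$. Then $s=\tau$ or $s\ge w-e$.
\end{lemma}

\begin{proof}
Let $v$ be the factor of $Y$ that was checked. The check embeds it in $x$ at shift $\sigma+\tau$, and the greedy walk embeds it at shifts in $[\sigma,\sigma+s]$. If the embeddings agree at one letter, they agree from then on, and $s=\tau$. Otherwise Lemma~\ref{lem:kappa}(b) gives $w=\kappa(v)\le\max\{s,e\}+e$.
\end{proof}

Call $s$ the \emph{weight} of the jump, and call the jump \emph{valid} if $s=\tau$. The pair given to $\Pi$ is positive exactly when the jump is valid. In every case $s\ge\tau$, so a jump from a feasible point has a feasible target. Hence the protocol always accepts when $y\preceq x$.

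\begin{lemma}\label{lem:sound}
If $y\not\preceq x$, the protocol accepts with probability at most $\varepsilon$.
\end{lemma}

\begin{proof}
To accept, the players must pass from an infeasible point to a feasible one, and only a jump can do this. Consider the first attempted jump whose target is feasible. Its start is infeasible, so it is invalid. Given the past, it is accepted with probability at most $\varepsilon$.

Suppose it is refused. In step 3 the players follow a greedy walk through infeasible points. The greedy walk from the target passes through feasible points. So it matches each letter of $y(j^*,k]$ strictly earlier than the players do. When they are at $(j',\sigma')$, both embeddings of $y(j^*,j']$ lie in $x(j^*+\sigma,j'+\sigma']$. By Lemma~\ref{lem:kappa}(b), condition \eqref{eq:watch} holds. Therefore step 3 continues to position $k$, and the players reject.
\end{proof}

\subsection{Progress}

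From now on assume $y\preceq x$. The \emph{progress} $\Psi$ is the total weight of the attempted jumps, plus the number of deletions made outside them. The deletions made while walking fast over a refused jump are counted only as its weight. Write $\Psi=S+U$, where $S$ is the total weight of the valid jumps.

All progress is added to the shift, except that of accepted invalid jumps. Given the past, an invalid jump is accepted with probability at most $1/2$. The final shift is at most $d$, so
\begin{equation}\label{eq:U}
\E U\le2(d-\E S).
\end{equation}

Suppose a procedure with strings $X,Y$ makes progress $\psi$. Then the shift grows by at most $\psi$, and
\begin{equation}\label{eq:dist}
\dist(X,Y)\le4\psi .
\end{equation}
Indeed, the two strings of a jump of weight $s$ have distance at most $s+(s-\tau)\le2s$. So the consumed parts of $x$ and $y$ have an alignment of cost at most $2\psi$. Truncating both to length $|Y|$ at most doubles the cost.

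Now fix one call of $\Advance_G$ with $G\ge G_0$. Let it have strings $X,Y$ and progress $\psi$. Fix an optimal alignment of $X$ and $Y$, of cost $\Delta\le4\psi$. A cell is \emph{common} if $G$-breaks of both strings start in it. The offset is \emph{good} if no $G$-break of $Y$ starts within $5G^6$ of a cell boundary. The marking is \emph{good} if, among any $\lceil\lambda^4/2\rceil$ successive common cells, one is marked. Since $Y$ has at most $6G^2$ breaks, both are good except with probability $O(G^{-4})$.

\begin{lemma}\label{lem:cross}
If the offset and the marking are good and $\psi<G^4$, then no \Cross\ of this call uses a last resort.
\end{lemma}

\begin{proof}
In the numbering of $X$ and $Y$, the two pointers stay within $G^4$ of each other. Consider an iteration of $\Cross(b)$ whose step (ii) starts at a position $j'<b-G^{12}$. Any other iteration is the last. We claim that both $X$ and $Y$ have a $G$-break starting within $2G^6$ of $j'$.

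If neither player's next $G^6$ letters had a period at most $G$, this follows from Lemma~\ref{lem:kappa}(c). Otherwise the first $2G$ letters of the periodic player recur in at least $G^5/4$ disjoint places among those $G^6$ letters. Only $O(G^4)$ of these occurrences are spoiled or lie within $5G^4$ of an end. So one has a partner among the other player's next $G^6$ letters, and the lookup succeeds.

The glide then ends in a collision at an index $\ell^*>G^6$, after fewer than $G^4$ deletions. So each player disagrees with the periodic word at $\ell^*$, and at fewer than $G^4$ earlier indices. Hence each has a disagreement in $[\ell^*-3G^5,\ell^*]$ that directly follows $2G$ agreements. Lemma~\ref{lem:kappa}(c) gives a break there, which proves the claim.

As the offset is good, $j'$ lies in a common cell. Different iterations give different cells, because step (ii) advances by at least $G^{12}$. The whole \Cross\ begins at or after the checkpoint preceding $b$, if there is one. So the common cells after the first of these, up to the last, are unmarked. As the marking is good, fewer than $\lambda^4$ iterations reach $b$.
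\end{proof}

\subsection{Proof of Proposition \ref{prop:walk}}

\begin{proof}
It remains to bound the cost. We bound the expected cost of each subroutine given the past, and add. Call a cost \emph{direct} if it is at most a constant times the growth of $U$ in the step concerned. Direct costs total $O(\E U)$. We first account for one call of $\Advance_G$ with $G\ge G_0$ and progress $\psi$, leaving out the calls of $\Advance_{G'}$ that it makes.

\medskip\noindent\emph{Checkpoints and last resorts.} There are $O(G^2)$ checkpoints. Computing them and performing all last resorts costs $O(G^3)$, apart from direct costs. This is $O(\psi/\lambda)$ when $\psi\ge G^4$. A bad offset or marking contributes $O(1)$ in expectation. In the remaining case there is no last resort, by Lemma~\ref{lem:cross}.

Moreover, suppose the offset is good and $\Delta<4G^4$. Then an intact break starts in the same cell as its partner. So at most $4\Delta$ cells contain the start of a break of just one string. Alice's set is not truncated, and $\E|A\triangle B|\le4\Delta/\lambda^2$. By Lemma~\ref{lem:sets}(d), the checkpoints cost $O(\lambda+\Delta/\lambda)$. In all, this part costs $O(\lambda+\E\psi/\lambda)$.

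\medskip\noindent\emph{The number $N$ of invocations of \Bisect.} Invocations nest to depth $O(\lambda)$, and those at the same depth are disjoint in time. By \eqref{eq:dist}, one whose strings have distance above $t$ makes progress above $t/4$. So there are $O(\lambda\psi/t)$ of these. Any other invocation says ``far'' with probability at most $1/G$. Only an invocation that says ``far'' has children, and it has at most $\lambda^4$. Thus
\[
\E N\le1+\lambda^4\bigl(O(\lambda\,\E\psi/t)+\E N/G\bigr),
\]
which gives
\begin{equation}\label{eq:N}
\E N\le2+O(\E\psi/\lambda^2).
\end{equation}
Gap tests, lookups, glides, walks over a single letter, the checks of \Leap, and valid jumps with $\tau=0$ cost $O(\lambda N)$ together, apart from direct costs.

\medskip\noindent\emph{The rest of \Leap.} Suppose a jump has weight $s$ and the slow walk of step 3 makes $s'$ deletions. Condition \eqref{eq:watch} held before its last stage. So, as in Lemma~\ref{lem:exact}(a), it has $O(1+s+s')$ stages and costs $O(1+s+s')$.

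An invocation of \Bisect\ calls \Leap\ on strings of distance above $e$ with probability at most $1/G$. The fast walk then costs at most $O(G)$ more than the bound of Lemma~\ref{lem:exact}(b), which adds $O(1)$ in expectation. So assume the distance is at most $e$. There are three cases.
\begin{itemize}
\item A check fails. By Lemma~\ref{lem:anchor}, this has probability $O(e/w)$. The fast walk costs $O(e^2)$ beyond direct costs, which is $O(1)$ in expectation.
\item The checks succeed, and $\tau<0$ or the jump is invalid. By Lemma~\ref{lem:jump}, $U$ grows by at least $w-e\ge e^3$. The whole cost is direct.
\item The jump is valid and $\tau\ge1$. Then $\Pi$ has expected cost at most $T=C\gamma(\tau)\tau$. It is cut off with probability at most $T/e^3$, and step 3 then costs $O(e^2)$ beyond direct costs. The total is at most $(1+1/\lambda)T$.
\end{itemize}
So, apart from direct costs and the last case, the call has expected cost $O(\lambda+\E\psi/\lambda)$.

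\medskip\noindent\emph{Summing over levels.} Let level $0$ have parameter $G$, level $1$ have parameter $G'$, and so on. Let $\lambda_i$ be the rounded-up logarithm of the parameter of level $i$, so that $\lambda_{i+1}\le\lambda_i/4$. Let $\Psi_i$ be the progress made inside calls of level $i$. Let $a_i$ be $\lambda_i$ times the expected number of those calls. A call with parameter below $G_0$ costs $O(1)$ beyond direct costs.

Each invocation of \Bisect\ makes at most one call of the next level, so \eqref{eq:N} gives $a_{i+1}\le a_i/2+O(\E\Psi_i/\lambda_i)$. The costs $O(\lambda+\E\psi/\lambda)$ of all calls therefore add up to
\[
O\Bigl(\log G+\sum_i\E\Psi_i/\lambda_i\Bigr).
\]
A valid jump of level $m$ counts only in $\Psi_0,\dots,\Psi_m$, so it contributes $O(\tau/\lambda_m)$ to this sum. The other progress contributes $O(\E U)$.

Take $c$ large compared with all the constants so far. A valid jump with $\tau\ge1$, at a level with parameters $\lambda,e$, is charged at most
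\[
(1+1/\lambda)C\gamma(\tau)\tau+O(\tau/\lambda)\le C\bigl(\gamma(e)+2/\lambda\bigr)\tau\le C\Bigl(1-\frac1{2\log(4+e)}\Bigr)\tau .
\]
This factor is largest at level $0$. By \eqref{eq:U}, everything else costs at most $c\log G+\frac C2(d-\E S)$. Adding the two bounds proves the proposition.
\end{proof}

\section{Communication complexity}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
Fix a sufficiently large absolute constant $d_0$, and then a sufficiently large $C\ge c$. By induction on $d$, we construct a verifier $\Pi$ for lists of excess $d$. Its cost is $1$ for $d=0$, and at most $C\gamma(d)d$ otherwise. Its error is at most $1/8$ for $d<d_0$, and at most $1/4-2/d$ for $d\ge d_0$.

For $d=0$, ask whether all pairs are equal. For $1\le d<d_0$, use Lemma~\ref{lem:fallback}. For $d\ge d_0$, make the following attempt. Abandon it if a step fails or once it has used $d^{19}$ queries.
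\begin{enumerate}
\item Refine the list at scale $d^{21}$. Let $I$ be the set of all indices.
\item While $I$ has excess above $2d/3$, but at most $\lceil21\log d\rceil$ times, split $I$ randomly in two. Find the two excesses, check that both are nonnegative, and replace $I$ by a part of largest excess.
\item If $I$ has excess at most $2d/3$, run $\Pi$ on it. Otherwise run the singleton test with $\lceil\log d\rceil$ repetitions. Then run the verifier of Proposition~\ref{prop:walk}, with $G=d^{105}$, on the unequal pair through Lemma~\ref{lem:isolate}.
\item Run $\Pi$ on the complement of $I$. Accept if both steps 3 and 4 accept.
\end{enumerate}
If the attempt does not accept, run the verifier of Lemma~\ref{lem:fallback} with $\varepsilon=1/d$ on the original list. Its cost is at most $d^{17}$.

The excess of $I$ stays above $d/3$, so that of its complement is below $2d/3$. In Proposition~\ref{prop:walk} we have $e=O(\log^{35}d)$, and so $(4+e)^2\le2d/3$. Thus all recursive calls have excess at most $2d/3$, and error at most $\varepsilon'=1/4-3/d$.

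\medskip\noindent\emph{Error.} If the list is negative, then so is $I$ or its complement. A recursive call accepts that part with probability at most $\varepsilon'$. So does the verifier of Proposition~\ref{prop:walk}, if $I$ has one unequal pair. If $I$ has more, the singleton test passes with probability at most $1/d\le\varepsilon'$. With the fallback, the error is at most $\varepsilon'+1/d=1/4-2/d$.

\medskip\noindent\emph{Cost.} Let the list be positive. Draw the random splits of step 2 in advance for all indices. With probability $1-O(d^{-19})$, the refined list is positive and every two unequal pairs are separated by some split. The complementary event contributes $O(1)$ to the expected cost.

Otherwise the attempt, if it were not cut off, would accept with probability one. By induction and Proposition~\ref{prop:walk}, its expected cost would be at most
\[
M=C\gamma(2d/3)\,d+O(\log^2d).
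\]
It is cut off with probability at most $M/d^{19}$. So the total expected cost is at most $M(1+d^{-2})+O(1)$. Since $\gamma(d)-\gamma(2d/3)=\Omega(1/\log^2d)$, this is at most $C\gamma(d)d$ for $d\ge d_0$. The induction is complete.

\medskip
Finally, run $\Pi$ on the single pair $(x,y)$, and reject if it exceeds $20C(d+1)$ queries. This errs with probability at most $1/4$. For each outcome of the coins, apply Theorem~\ref{th:HR} with $\delta=1/20$. The resulting protocol exchanges $O(d+1)$ bits and has error below $1/3$.
\end{proof}

\subsection{Proof of Theorem \ref{th:tight}}\label{sec:lower}

We use two known lower bounds for deciding whether two $r$-element subsets of $\{1,\dots,m\}$ are disjoint. For $m=4r$, randomized protocols need $\Omega(r)$ bits \cite{Raz}. For fixed $\rho$, and $m$ sufficiently large in terms of $r$, randomized $\rho$-round protocols need $\Omega(r\log^{(\rho)}r)$ bits \cite{ST}. Disjointness is also the source of the lower bound in \cite{DR}. We need a different reduction, in which the number of deletions does not depend on $m$.

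\begin{proof}
Given $r$-element sets $A,B\subseteq\{1,\dots,m\}$, let
\[
x=X_1\cdots X_m\,0,\qquad y=Y_1\cdots Y_m\,010,\qquad
X_i=\begin{cases}001&i\in A,\\01&i\notin A,\end{cases}\qquad
Y_i=\begin{cases}0&i\in B,\\01&i\notin B.\end{cases}
\]
If $A$ and $B$ are disjoint, the greedy walk consumes exactly $X_i$ for each $Y_i$, because the letter of $y$ after $Y_i$ is $0$. It is left with $010$ against $0$, so $y\not\preceq x$.

Suppose $i\in A\cap B$. Embed $Y_j$ in $X_j$ for $j<i$, and match $Y_i$ to the first letter of $X_i$. The rest embeds because
\[
Y_{i+1}\cdots Y_m\,010\preceq(01)^{m-i}\,010=01\,(01)^{m-i}\,0\preceq01\,X_{i+1}\cdots X_m\,0 .
\]

So $y\preceq x$ if and only if the sets intersect. Here $|y|=2m-r+3$ and $|x|-|y|=2r-2$. The answer is unchanged by appending ones to $x$, or by prepending the same string to both inputs.

For the first statement, take $m=4r$, with $r$ the largest integer such that $7r+3\le k$ and $2r-2\le n-k$. This gives the lower bound when $\min\{k,n-k\}$ is large, and otherwise the bound is trivial. For the upper bound, either Bob sends $y$ or the players use Theorem~\ref{th:main}. For the second statement, take $r=\lfloor d/2\rfloor$ and $m$ sufficiently large.
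\end{proof}

\section{Future directions}

Our protocol may use a number of rounds linear in $d$. For sparse disjointness, $\log^*d$ rounds suffice for linear communication \cite{ST}, and we do not know whether the same holds here. It would also be useful to have a simpler protocol with a practical constant. Finally, we rely on the optimality of the greedy walk, which fails when the gaps between matched letters are constrained. Whether constant cost per deletion is possible in that setting remains open.

\end{document}
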